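\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}

\title{On everywhere consistency of Bayesian estimators of the invariant measure
for ergodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For ergodic Markov chains with countably many states, Doob's method gives
consistency of Bayesian estimators outside an unknown exceptional set of prior
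measure zero. This set is studied for the estimator of the invariant measure
under conjugate Dirichlet priors. It is governed by the ratio of the column sums
to the row sums of the prior weights. Under a Doeblin type condition on the
prior, the set is empty if the upper limit of this ratio is less than one, and
residual if it is greater than one. For the critical case a sufficient integral
test is obtained and shown to be sharp. With identically distributed rows, the
estimator may lose all its mass even for a geometrically ergodic chain.
\end{abstract}

\section{Introduction}

In reliability theory, in queueing and in risk models, a Markov chain is often
fitted to data in order to learn its long run behaviour. The object of interest
is then the invariant measure, and the first thing to ask of its estimator is
consistency. For an irreducible chain with finitely many states it is enough to
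estimate each transition probability consistently. With infinitely many states
this is not enough, since small errors in many rows may move the invariant
measure a long way.

Nurieva and Veretennikov \cite{NV} extended Doob's method \cite{Doob} to ergodic
chains on a countable state space. They recover the parameter from the invariant
law of the pair $(X_n,X_{n+1})$ and obtain consistency for almost every value
with respect to the prior. As they point out, the method does not tell which
values are exceptional. In this paper we ask about the Bayesian estimator of that
invariant law itself, the model being the class of all irreducible ergodic
chains. \emph{For which conjugate priors is the exceptional set empty?}

For i.i.d.\ observations on a countable set the answer is: for all Dirichlet
priors. This is due to Freedman \cite{F63}, who also showed that most other
priors fail at most parameters in the sense of Baire category \cite{F65}. For
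Markov models, consistency at a given parameter has been proved under
Kullback--Leibler support conditions together with further assumptions on the
model, see \cite{GT,AW,CW,DOR}. Dirichlet priors on a finite state space are
treated in \cite{vR}, and priors built from Dirichlet processes are proposed for
infinite transition matrices in \cite{FP,SR}. A related frequentist fact, that
the bootstrap from a fitted infinite matrix may fail for stationary means, is
established in \cite{BT}. These results do not answer the question above.

The answer turns out to depend on a balance condition. An observed path enters
and leaves each state equally often, apart from its two ends. A Dirichlet prior
adds fictitious transitions which need not have this property. Under a Doeblin
type condition on the prior we prove the following. If the fictitious arrivals at
remote states do not exceed the departures, or exceed them only slightly, then
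the estimator is consistent at \emph{every} irreducible ergodic chain, with no
assumption on moments or mixing rates. If they exceed them by a fixed factor at
infinitely many states, then the estimator fails at a generic chain.

At the level of ideas, the closest work is that of Sabot and Tournier on time
reversal of Dirichlet environments with balanced weights \cite{Sabot,ST11,ST17}.
Lemma \ref{rev} is their computation with the imbalance kept in it. The main new
step, lemma \ref{key}, bounds the effect of this imbalance uniformly over all
possible data. It also uses Khasminskii's moment argument \cite{Kh}. The use of
Baire category in the negative results follows \cite{F65}.

Section 2 gives the setting and section 3 the main results. Section 4 contains
auxiliary lemmata, and the theorems are proved in sections 5 and 6.

\section{The setting}

Let $\X=\{0,1,2,\dots\}$. For a nonnegative array $w=(w_{ij})_{i,j\in\X}$ put
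\[
w(A,B)=\sum_{i\in A,\,j\in B}w_{ij},\qquad w_i=w(i,\X),\qquad
\check w_j=w(\X,j).
\]
Thus $w_i$ is a row sum and $\check w_j$ is a column sum. The $\ell^1$ (total
variation) norm is denoted by $\|\cdot\|$.

Let $\Theta$ be the set of all irreducible, aperiodic, positive recurrent
stochastic matrices $\theta=(\theta_{ij})$ on $\X$. Under $\mathbb P^\theta$ the
observations $(X_t)$ form a Markov chain (MC) with the matrix $\theta$ and with
$X_0=0$. Its invariant law is denoted by $\pi^\theta$, and
$\mu^\theta_{ij}=\pi^\theta(i)\theta_{ij}$ is the invariant law of the pair. By
irreducibility $\mu^\theta$ determines $\theta$. So we may regard $\Theta$ as a
subset of the space $\M$ of probability measures on $\X^2$ with equal marginals,
which is complete in the norm $\|\cdot\|$.

\begin{Proposition}\label{top}
$\Theta$ is a dense $G_\delta$ subset of $\M$. Finitely supported measures are
also dense in $\M$.
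\end{Proposition}

\begin{proof}
A measure $\mu\in\M$ lies in $\Theta$ if and only if the graph
$\{\mu_{ij}>0\}$ is strongly connected on $\X$ and aperiodic. These are countably
many open conditions, and they hold after mixing $\mu$ with any strictly positive
element of $\M$. For the second claim take the image of $\mu$ under
$(i,j)\mapsto(i\wedge K,j\wedge K)$ and let $K\to\infty$.
\end{proof}

By \emph{weights} we mean an array $w$ with all $w_{ij}>0$ and all $w_i<\infty$;
column sums may be infinite. Under $\D_w$, with expectation $\E_w$, let
$\gamma_{ij}$ be independent gamma variables with shapes $w_{ij}$ and unit scale,
and let $Q_{ij}=\gamma_{ij}/\gamma_i$. The rows of $Q$ are independent Dirichlet
processes \cite{Ferguson}. The prior is the law of $Q$ under $\D_\alpha$, where
the weights $\alpha$ are fixed. The posterior after $n$ steps is then the law of
$Q$ under $\D_{\alpha+N}$, where
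\[
N_{ij}=N_{ij}(n)=\sum_{t=0}^{n-1}1(X_t=i,\,X_{t+1}=j).
\]
The Bayesian estimators of the two invariant laws are
\[
\hat\mu_n=\E_{\alpha+N}\,\mu^Q,\qquad \hat\pi_n=\E_{\alpha+N}\,\pi^Q .
\]
For $Q\notin\Theta$ we put $\mu^Q=0$ and $\pi^Q=0$. In all examples below
$Q\in\Theta$ a.s., see lemma \ref{support}.

\begin{definition}
A matrix $\theta\in\Theta$ is \emph{exceptional} unless
\begin{equation}\label{cons}
\E_{\alpha+N}\|\mu^Q-\mu^\theta\|\to0,\quad n\to\infty,\quad
\mathbb P^\theta\text{-a.s.}
\end{equation}
The estimator \emph{collapses generically} if for all $\theta$ in a dense
$G_\delta$ subset of $\Theta$,
\[
\liminf_{n\to\infty}\hat\pi_n(B)=0\quad\text{for all finite }B\subset\X,\quad
\mathbb P^\theta\text{-a.s.}
\]
\end{definition}

Clearly, (\ref{cons}) implies $\|\hat\mu_n-\mu^\theta\|\to0$. If $Q\in\Theta$
a.s.\ under the prior, then by the argument of \cite{Doob,NV} the exceptional set
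has prior measure zero. The following condition concerns only the prior.

\begin{Assumption}\label{A}
There exist $\varepsilon\in(0,1)$ and a finite set $F\ni0$ such that
\[
\alpha(i,F)\ge 1+\varepsilon\alpha_i\quad\text{for all } i\notin F .
\]
\end{Assumption}

This is a Doeblin condition in the mean: it gives
$\E_\alpha\,Q(i,F)^{-1}\le1/\varepsilon$ for $i\notin F$. It remains valid when
$F$ is enlarged.

\section{Main results}

The imbalance of the prior will be measured by the nonincreasing function
\[
m(s)=\sum_{i\in\X}\alpha_i\,1\bigl(\check\alpha_i>(1+s)\alpha_i\bigr)
\in[0,\infty],\qquad s>0 .
\]

\begin{Theorem}\label{main}
\begin{enumerate}
\item[(a)] Let assumption \ref{A} hold, and let
\begin{equation}\label{test}
\int_0^1\log\bigl(1+m(s)\bigr)\,ds<\infty .
\end{equation}
Then the exceptional set is empty: (\ref{cons}) holds for every
$\theta\in\Theta$.
\item[(b)] For arbitrary weights $\alpha$, if $m(s)=\infty$ for some $s>0$, then
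the estimator collapses generically.
\end{enumerate}
\end{Theorem}

Since assumption \ref{A} gives $\alpha_i>1$ outside $F$, we get a threshold.

\begin{Corollary}
Let assumption \ref{A} hold and let
$\rho=\limsup_{i\to\infty}\check\alpha_i/\alpha_i$. If $\rho<1$, or more
generally if $\check\alpha_i\le\alpha_i$ for all large $i$, then the exceptional
set is empty. If $\rho>1$, then it is residual.
\end{Corollary}

For example, let $\lambda\ge0$ and
\[
\alpha_{ij}=2\cdot1(j=0)+\lambda\cdot1(j=\lfloor i/2\rfloor)+2^{-i-j}.
\]
Here $\check\alpha_i-\alpha_i=\lambda-2$ for $i\ge1$. The exceptional set is
empty for $\lambda\le2$ and residual for $\lambda>2$, although the weight
$\lambda$ is placed only on moves towards the origin.

In the critical case $\rho=1$ the test (\ref{test}) is sharp in the following
sense.

\begin{Theorem}\label{tree}
Let $1\ge\delta_0\ge\delta_1\ge\dots\ge0$. Put $\alpha_{0j}=2^{-j}$ and
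\[
\alpha_{ij}=(3-\delta_r)1(j=0)+3\cdot1(j=\lfloor i/2\rfloor)+2^{-i-j},\qquad
2^r\le i<2^{r+1}.
\]
Then the exceptional set is empty if and only if (\ref{test}) holds, and this is
the case if and only if $\sum_r\delta_r<\infty$. Otherwise the estimator
collapses generically.
\end{Theorem}

The simplest choice of a prior is the same Dirichlet process in every row. Then
all column sums are infinite and theorem \ref{main}(b) applies. This failure is
not caused by heavy tails of return times, and it may occur along the whole
sequence.

\begin{Theorem}\label{light}
Let $\alpha_{ij}=\beta_j$ for all $i$, where $\beta_j>0$ and
$\sum_j\beta_j<\infty$. Let $\tau_0$ be the first return time to $0$. For every
function $g:\mathbb N\to[1,\infty)$ there exists $\theta\in\Theta$ such that
$\E^\theta g(\tau_0)<\infty$ and
\[
\hat\pi_n(i)\to0\quad\text{for all } i\in\X,\quad\mathbb P^\theta\text{-a.s.}
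\]
\end{Theorem}

For $g(t)=2^t$ this chain is geometrically ergodic, because an irreducible
aperiodic chain whose return time has an exponential moment is such
\cite[chapter 15]{MT}. Note that the Bayesian estimator
$(\alpha_{ij}+N_{ij})/(\alpha_i+N_i)$ of each transition probability is
consistent for all weights and all $\theta\in\Theta$.

\begin{remark}
Assumption \ref{A} cannot be omitted from theorem \ref{main}(a). Take
$\alpha_{ij}=2^{-i-j}$, so that $m\equiv0$. Let $\theta_{0j}=2^{-j-1}$ for
$j\ge0$, and $\theta_{jj}=\theta_{j0}=1/2$ for $j\ge1$. The hitting time of $j$
has mean $O(2^j)$, so a.s.\ it is less than $4^j$ for all large $j$. Also, a.s.\
for infinitely many $j$ the first move from $j$ is $j\to j$. Just after that
move, under the posterior, $1-Q_{jj}$ is stochastically smaller than
$\mathrm{Beta}(2^{1-j},1)$ and $Q_{0j}$ is stochastically larger than
$\mathrm{Beta}(1,4^j+2)$. Hence $1-Q_{jj}\le16^{-j}$ and $Q_{0j}\ge8^{-j}$ with
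posterior probability tending to one. Since $\pi^Q(0)Q_{0j}\le1-Q_{jj}$, we get
$\liminf_n\hat\pi_n(0)=0$ a.s.
\end{remark}

\begin{remark}
Under assumption \ref{A}, the only case not decided by theorem \ref{main} is that
where $m$ is finite but the integral (\ref{test}) diverges. We settle it for the
family of theorem \ref{tree} and do not claim that (\ref{test}) is necessary in
general.
\end{remark}

\section{Auxiliary results}

Fix weights $w$, a finite set $F\ni0$ and a state $x\in F$. Sample $Q$ under
$\D_w$ and then run a MC $(Z_t)$ with the matrix $Q$ from $Z_0=x$. The symbols
$\D_w,\E_w$ are kept for the joint law. By conjugacy, $Z$ is a reinforced walk
(cf.\ \cite[lemma 2]{ST17}): given its past, it moves from its current state $v$
to $j$ with probability
\begin{equation}\label{urn}
\frac{w_{vj}+r_j}{w_v+r},
\end{equation}
where $r$ is the number of earlier moves from $v$, and $r_j$ is the number of
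those which led to $j$.

Let $\tau=\inf\{t\ge1:Z_t\in F\}$. For $v\notin F$ let $k_v$ be the number of
visits to $v$ before $\tau$, and put
\[
\ell_v=\sum_{0\le r<k_v}\frac1{w_v+r},\qquad
A_v=\{\tau<\infty,\ Z_{\tau-1}=v\}.
\]
For $v\in F$ put $\ell_v=0$. Before $\tau$ there are no moves from $F^c$ to $F$.
So, summing (\ref{urn}) over $j\in F$ and over the visits to $v$, we obtain
\begin{equation}\label{exit}
\D_w(A_v)=w(v,F)\,\E_w\ell_v,\qquad v\notin F .
\end{equation}

\begin{Lemma}\label{row}
If $y\notin F$ and $a:=w(y,F)>1$, then
$\displaystyle\E_wk_y\le\frac{w_y}{a-1}\,\D_w(A_y)$.
\end{Lemma}

\begin{proof}
Let $\xi=Q(y,F)$. Given $Q$, let $h$ be the probability of visiting $y$ before
$\tau$. Let $e$ be the probability that the chain started at $y$, conditioned on
its first move not leading into $F$, does not return to $y$ before entering $F$.
Then
\[
\E_w(k_y\mid Q)=\frac{h}{\xi+(1-\xi)e},\qquad
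R:=\D_w(A_y\mid Q)=\frac{h\xi}{\xi+(1-\xi)e}.
\]
The pair $(h,e)$ depends only on the other rows and on the normalised restriction
of the row $y$ to $F^c$. Hence it is independent of
$\xi\sim\mathrm{Beta}(a,w_y-a)$. For fixed $(h,e)$ the variable $R$ is
nondecreasing in $\xi$, while $1/\xi$ is decreasing. By Chebyshev's inequality
for oppositely monotone functions,
\[
\E_wk_y=\E_w(R/\xi)\le\E_wR\cdot\E_w\xi^{-1}=\frac{w_y-1}{a-1}\,\D_w(A_y).
\qedhere
\]
\end{proof}

\begin{Lemma}\label{support}
If assumption \ref{A} holds, or if the weights have the form
$\alpha_{ij}=c_i\beta_j$, then $Q\in\Theta$ a.s.\ under the prior, and therefore
under every posterior.
\end{Lemma}

\begin{proof}
All entries of $Q$ are positive, so only positive recurrence needs a proof. In
the first case lemma \ref{row} gives
$\E_\alpha\tau=1+\sum_y\E_\alpha k_y\le1+1/\varepsilon$ for each $x\in F$, which
suffices as $F$ is finite.

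In the second case let $y\ne0$. Given $Q$, let $h_y$ and $h'_y$ be the
probabilities that the first move into $\{0,y\}$ occurs and leads to $y$, for the
chain started at $0$ and at $y$ respectively. Until that move, the probabilities
(\ref{urn}) of moving to $y$ and to $0$ are in the ratio $\beta_y:\beta_0$. So
$\E_\alpha h_y$ and $\E_\alpha h'_y$ are at most $\beta_y/\beta_0$, and
$\sum_y(h_y+h'_y)<\infty$ a.s. As all $h'_y<1$, the mean return time to $0$,
which equals $1+\sum_yh_y/(1-h'_y)$, is a.s.\ finite.
\end{proof}

For balanced weights on a finite graph, the law of the last step of an excursion
is known exactly, see \cite[formula (3.5)]{ST17}. The next lemma is obtained by
the same reversal of paths.

\begin{Lemma}\label{rev}
Let $\check w_v<\infty$ for $v\notin F$, and let
$\Delta=\sum_{v\notin F}(\check w_v-w_v)_+\,\ell_v$. Then
\[
\E_w\bigl(e^{-\Delta};A_y\bigr)\le\frac{w(y,F)}{w_x},\qquad y\notin F .
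\]
\end{Lemma}

\begin{proof}
Write $a^{[k]}=a(a+1)\cdots(a+k-1)$. Consider a word $z=(z_1,\dots,z_t)$ in $F^c$
with $z_t=y$, containing $k_v$ letters $v$ and $k_{uv}$ steps $u\to v$. By
(\ref{urn}), the probability that $(Z_1,\dots,Z_t)=z$ and $\tau=t+1$ equals
\[
p(z)=\frac{w(y,F)}{w_x}\cdot
\frac{w_{xz_1}\prod_{u,v}w_{uv}^{[k_{uv}]}}{\prod_vw_v^{[k_v]}} .
\]
Now run the walk (\ref{urn}) with the transposed array from $y$ until it enters
$F$. It follows the path $z_t,\dots,z_1,x$ with probability
\[
\check p(z)=
\frac{w_{xz_1}\prod_{u,v}w_{uv}^{[k_{uv}]}}{\prod_v\check w_v^{[k_v]}} .
\]
These events are disjoint, so $\sum_z\check p(z)\le1$. Finally,
\[
\prod_v\frac{\check w_v^{[k_v]}}{w_v^{[k_v]}}
=\prod_v\prod_{r<k_v}\Bigl(1+\frac{\check w_v-w_v}{w_v+r}\Bigr)\le e^{\Delta}.
\]
Hence $e^{-\Delta}p(z)\le\check p(z)\,w(y,F)/w_x$, and it remains to sum over
$z$.
\end{proof}

The following is a version of Khasminskii's lemma \cite{Kh}.

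\begin{Lemma}\label{khas}
Let $0\le\kappa_v\le w(v,F)$ and $\Lambda=\sum_{v\notin F}\kappa_v\ell_v$. Then
$\E_w(e^{\Lambda/2}-1)\le\E_w\Lambda$.
\end{Lemma}

\begin{proof}
We have $\Lambda=\sum_{t\ge1}\zeta_t$, where $\zeta_t=\kappa_v/(w_v+r)$ if
$t<\tau$ is the time of the $(r+1)$-th visit to $v$, and $\zeta_t=0$ if
$t\ge\tau$. Let $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$. The variable $\zeta_t$ is
$\mathcal F_t$-measurable, and $\zeta_t\le\D_w(\tau=t+1\mid\mathcal F_t)$ by
(\ref{urn}). Therefore $\E_w(\sum_{u\ge t}\zeta_u\mid\mathcal F_t)\le1$.
Conditioning successively, we get for each integer $p\ge1$
\[
\E_w\Lambda^p\le p!\;\E_w\sum_{t_1\le\dots\le t_p}\zeta_{t_1}\cdots\zeta_{t_p}
\le p!\;\E_w\Lambda .
\]
Divide by $2^pp!$ and sum over $p$.
\end{proof}

\begin{Lemma}\label{key}
Let the conditions of theorem \ref{main}(a) hold, and let $F$ in assumption
\ref{A} be so large that $\check\alpha_v\le2\alpha_v$ for $v\notin F$. There is a
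constant $C$ such that for every $n$ and every observed path, with $w=\alpha+N$,
\[
\E_w\ell_v\le C/w_x\qquad\text{for all } x\in F,\ v\notin F .
\]
\end{Lemma}

\begin{proof}
Such a set $F$ exists because $m(1)<\infty$ and $\alpha_i>1$ for all but finitely
many $i$. Put $U=\sup_{v\notin F}\E_w\ell_v$. Since $w(v,F)\ge1$, formula
(\ref{exit}) shows that $0<U\le1$. Choose $y\notin F$ with $\E_w\ell_y\ge U/2$.
Then also $\D_w(A_y)\ge U/2$.

For $\Lambda$ as in lemma \ref{khas} we have $\E_w\Lambda\le U\sum_v\kappa_v$. By
Jensen's inequality and that lemma,
\begin{equation}\label{log}
\E_w(\Lambda\mid A_y)\le
2\log\Bigl(1+\frac{\E_w(e^{\Lambda/2}-1)}{\D_w(A_y)}\Bigr)
\le2\log\Bigl(1+2\sum_v\kappa_v\Bigr).
\end{equation}
Thanks to the choice of $y$, the unknown quantity $U$ has cancelled.

The observed path starts in $F$, so $\check N_v-N_v=1(v=X_n)$ for $v\notin F$.
Consequently,
\[
\Delta\le\ell_{X_n}+\sum_{v\notin F}(\check\alpha_v-\alpha_v)_+\ell_v
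=\ell_{X_n}+\frac1\varepsilon\int_0^1\sum_{v\notin F}
\varepsilon\alpha_v1\bigl(\check\alpha_v>(1+s)\alpha_v\bigr)\ell_v\,ds .
\]
By assumption \ref{A}, both $1$ and $\varepsilon\alpha_v$ are at most $w(v,F)$.
So (\ref{log}) applies to the first term and to the integrand, and gives
\[
\E_w(\Delta\mid A_y)\le
2\log3+\frac2\varepsilon\int_0^1\log\bigl(1+2m(s)\bigr)ds=:C_0<\infty .
\]
Now (\ref{exit}), Jensen's inequality and lemma \ref{rev} yield
\[
e^{-C_0}w(y,F)\,\E_w\ell_y=e^{-C_0}\D_w(A_y)\le\E_w(e^{-\Delta};A_y)
\le\frac{w(y,F)}{w_x}.
\]
Thus $U\le2e^{C_0}/w_x$, as required.
\end{proof}

Let us turn to the negative results. Suppose that the data move often inside
certain blocks of states and seldom between them. Then the prior decides how the
invariant mass is shared among the blocks.

\begin{Lemma}\label{blocks}
Let $S_0,\dots,S_L$ be disjoint nonempty finite sets. Consider a sequence of
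paths in their union, of lengths $n\to\infty$, such that $N_{ij}/n\to\nu_{ij}$,
where $\nu_{ij}>0$ if and only if $i$ and $j$ lie in the same block $S_l$. Then
\begin{equation}\label{prod}
\pi^Q(S_0)\le\frac{1+o(1)}{\nu(S_L,S_L)}
\prod_{l=1}^L\frac{\gamma(S_l,S_l^c)}{\gamma(S_{l-1},S_l)},
\end{equation}
where $o(1)$ tends to zero in $\D_{\alpha+N}$-probability.
\end{Lemma}

\begin{proof}
We work on the event $Q\in\Theta$, since outside it the left hand side is zero.
The measure $\nu$ has equal marginals. For $i,j\in S_l$ we have
$\gamma_{ij}/n\to\nu_{ij}$ and $\gamma_i/n\to\nu_i$ in probability. So the
restriction of $Q$ to $S_l$ tends to the positive stochastic matrix
$\bar Q=(\nu_{ij}/\nu_i)$, whose invariant law is $\nu_i/\nu(S_l,S_l)$.

The vector $p=\pi^Q(\,\cdot\mid S_l)$ satisfies $p_j\ge\sum_{i\in S_l}p_iQ_{ij}$,
and a probability vector with $p\ge p\bar Q$ is invariant for $\bar Q$. By
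compactness, $p_i\to\nu_i/\nu(S_l,S_l)$ in probability. With
$u_l=\pi^Q(S_l)/\nu(S_l,S_l)$ this means that
\[
\frac{\pi^Q(i)}{\gamma_i}=(1+o(1))\,\frac{u_l}{n},\qquad i\in S_l .
\]
The stationary flow into $S_l$ equals the flow out of it, whence
$\mu^Q(S_{l-1},S_l)\le\mu^Q(S_l,S_l^c)$. As
$\mu^Q_{ij}=\gamma_{ij}\pi^Q(i)/\gamma_i$, we get
\[
u_{l-1}\gamma(S_{l-1},S_l)\le(1+o(1))\,u_l\gamma(S_l,S_l^c).
\]
Multiply these inequalities and use $\pi^Q(S_0)\le u_0$ and
$u_L\le1/\nu(S_L,S_L)$.
\end{proof}

\begin{Lemma}\label{ladder}
Suppose that for every finite $B\ni0$, every $\eta\in(0,1/2)$ and every $J\ge1$
there exist disjoint nonempty finite sets $S_0\supset B,S_1,\dots,S_L$ and
numbers
\[
a_l\ge\alpha(S_l,S_l^c)+J,\qquad 0<b_l\le\alpha(S_{l-1},S_l),\qquad 1\le l\le L,
\]
such that
\begin{equation}\label{lad}
\sum_{l=1}^L\bigl(a_l^{-1/4}+b_l^{-1/4}\bigr)\le\eta,\qquad
\prod_{l=1}^L\frac{a_l}{b_l}\le\eta^4 .
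\end{equation}
Then the estimator collapses generically.
\end{Lemma}

\begin{proof}
\emph{Step 1: reduction to a density statement.} Each $\mu$ in the open set
$\M'=\{\mu\in\M:\mu(0,\X)>0\}$ defines a MC started at $0$ with transition
probabilities $\mu_{ij}/\mu_i$; it visits only states with $\mu_i>0$. By
Scheff\'e's lemma, the law of its first $n$ steps is continuous in $\mu$ in total
variation. Hence $f_{n,K}(\mu)=\E^\mu\hat\pi_n(\{0,\dots,K\})$ is continuous on
$\M'$, and the sets
\[
O_K=\{\mu\in\M':f_{n,K}(\mu)<2^{-K}\text{ for some }n\ge K\}
\]
are open. If $\theta\in\Theta$ lies in all of them, there are $n_K\ge K$ with
$\sum_K\hat\pi_{n_K}(\{0,\dots,K\})<\infty$ a.s., which gives the collapse at
$\theta$. By Baire's theorem and proposition \ref{top}, it suffices to show that
every finitely supported $\mu^*\in\M$ lies in the closure of $O_K$.

\emph{Step 2: a chain which goes slowly round the blocks.} Fix $\eta\in(0,1/2)$.
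Let $J=1+2\eta^{-3}$, choose a finite $B\supset\{0,\dots,K\}$ with
$\mu^*(B,B)=1$, and take the corresponding sets $S_l$. Pick $x_l\in S_l$, with
$x_0=x_{L+1}=0$, and probability measures $\sigma_l$ with support $S_l$ and with
$\sigma_l(x_l)\ge1/2$. Put
\[
\bar\mu=(1-2\eta)\mu^*+\eta\,\sigma_L\otimes\sigma_L
+\frac\eta L\sum_{l=0}^{L-1}\sigma_l\otimes\sigma_l .
\]
Let $\mu^{(n)}\in\M'$ be obtained from $\bar\mu$ by adding the mass $1/(\eta n)$
to each of the pairs $(x_l,x_{l+1})$, $0\le l\le L$, and normalising. Then
$\|\mu^{(n)}-\mu^*\|\le4\eta+o(1)$. The corresponding chain visits the blocks in
cyclic order. At each step it leaves $S_L$ with probability at most
$2/(\eta^2n)$, and any other block with probability at most $2L/(\eta^2n)$.

Let $c=\eta^3/2$. Call a possible path of length $n$ of this chain
\emph{typical} if
\begin{enumerate}
\item[(i)] it contains the move $x_L\to0$;
\item[(ii)] it leaves each block at most $J$ times;
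\item[(iii)] its first stay in $S_L$ lasts at least $cn$ steps;
\item[(iv)] its first stay in each other block lasts at least $cn/L^2$ steps;
\item[(v)] $|N_{ij}-N_i\mu^{(n)}_{ij}/\mu^{(n)}_i|\le n^{2/3}$ for all
$i,j\in\bigcup_lS_l$.
\end{enumerate}
By Kac's formula for the chain of pairs, the mean time of the first move
$x_L\to0$ is $1/\mu^{(n)}(x_L,0)=\eta n+L+1$. So (i) fails with probability at
most $\eta+o(1)$. The mean number of exits from $S_L$ is at most $2/\eta^2$, and
any other block has at most one exit more. So (ii) fails with probability at most
$\eta$. By the bounds on the exit probabilities, a stay shorter than required in
(iii) has probability at most $\eta$, and the same is true for (iv). The
differences in (v) are martingales with variance at most $n$. Altogether, the
path is typical with probability at least $1-4\eta-o(1)$.

\emph{Step 3: the posterior on typical paths.} Any sequence of typical paths with
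$n\to\infty$ has a subsequence along which $N/n$ tends to some $\nu\in\M$. By
(v), $\nu_{ij}=\nu_i\bar\mu_{ij}/\bar\mu_i$. By (i), (iii) and (iv), every block
has positive mass and $\nu(S_L,S_L)\ge c$. As $\nu$ has equal marginals, it
follows that $\nu_{ij}>0$ exactly when $i,j$ lie in one block. Thus lemma
\ref{blocks} applies.

By (ii), $\gamma(S_l,S_l^c)$ is a gamma variable with shape at most $a_l$, while
$\gamma(S_{l-1},S_l)$ has shape at least $b_l$. By Chebyshev's inequality,
outside an event of probability at most $\sum_l(a_l^{-1/2}+b_l^{-1/2})\le\eta$,
we have for all $l$
\[
\gamma(S_l,S_l^c)\le a_l(1+a_l^{-1/4}),\qquad
\gamma(S_{l-1},S_l)\ge b_l(1-b_l^{-1/4}).
\]
Then by (\ref{lad}) the product in (\ref{prod}) is at most
$\eta^4/(1-\eta)\le2\eta^4$. Hence
$\hat\pi_n(S_0)\le2\eta^4/c+\eta+o(1)=5\eta+o(1)$. Since the sequence was
arbitrary, this holds uniformly over typical paths. Therefore
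$f_{n,K}(\mu^{(n)})\le9\eta+o(1)$. As $\eta$ may be taken arbitrarily small,
$\mu^*$ lies in the closure of $O_K$.
\end{proof}

\section{Proof of theorem \ref{main}}

\begin{proof}[Proof of (a)]
Let $\theta\in\Theta$. By the strong law of large numbers and Scheff\'e's lemma,
$\|N/n-\mu^\theta\|\to0$ a.s. Fix a trajectory with this property and put
$w=\alpha+N$. Then $Q_{ij}\to\theta_{ij}$ in $\D_w$-probability for all $i,j$,
and $Q\in\Theta$ a.s.\ by lemma \ref{support}. The main point is to show that
$\pi^Q$ does not escape to infinity.

Take $F$ and $C$ from lemma \ref{key}. Let $x\in F$, $y\notin F$ and $a=w(y,F)$.
Since $a\ge\alpha(y,F)$, assumption \ref{A} gives
\[
\frac{\alpha_y}{a-1}\le\frac1\varepsilon,\qquad
\frac a{a-1}\le\frac{\alpha(y,F)}{\alpha(y,F)-1}\le\frac1\varepsilon .
\]
By (\ref{exit}) and lemma \ref{key}, $\D_w(A_y)\le Ca/w_x$. So lemma \ref{row}
yields
\begin{equation}\label{green}
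\E_wk_y\le\frac{\alpha_y+N_y}{a-1}\,\D_w(A_y)
\le\frac1\varepsilon\Bigl(\D_w(A_y)+C\,\frac{N_y}{w_x}\Bigr).
\end{equation}
For $K\ge\max F$ we have
\[
\sum_{y>K}\D_w(A_y)\le1-\D_w\Bigl(\tau\le K,\ \max_{t\le\tau}Z_t\le K\Bigr).
\]
The right hand side is the mean of a polynomial in finitely many entries of $Q$.
So as $n\to\infty$ it tends to the same quantity for the chain with the matrix
$\theta$ started at $x$, which we denote by $\phi_K(x)$. By recurrence,
$\phi_K(x)\to0$ as $K\to\infty$.

By the cycle formula, $\pi^Q(y)$ is the sum over $x\in F$ of $\pi^Q(x)$ times the
mean of $k_y$ for the chain with the matrix $Q$ started at $x$. Using
$\pi^Q(x)\le1$ and (\ref{green}), we obtain
\begin{equation}\label{tight}
\limsup_{n\to\infty}\E_w\sum_{y>K}\pi^Q(y)\le\frac1\varepsilon\sum_{x\in F}
\Bigl(\phi_K(x)+\frac{C}{\pi^\theta(x)}\sum_{y>K}\pi^\theta(y)\Bigr),
\end{equation}
and the right hand side tends to zero as $K\to\infty$.

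The pair $(Q,\pi^Q)$ takes values in a countable product of intervals $[0,1]$,
which is compact. Any of its limits in law has the form $(\theta,p)$, where
$\sum_ip_i\le1$ and $p\ge p\theta$ by Fatou's lemma. By (\ref{tight}),
$\sum_ip_i=1$ a.s. Hence $p=p\theta$, that is, $p=\pi^\theta$. Therefore
$\mu^Q_{ij}\to\mu^\theta_{ij}$ in probability for all $i,j$, and by dominated
convergence
\[
\E_w\|\mu^Q-\mu^\theta\|=2\sum_{i,j}\E_w(\mu^\theta_{ij}-\mu^Q_{ij})_+\to0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
We verify the condition of lemma \ref{ladder}. Write $|A|_\alpha=\alpha(A,\X)$.
The set $D=\{i:\check\alpha_i>(1+s)\alpha_i\}$ has $|D|_\alpha=m(s)=\infty$.
Given $B,\eta,J$, put $q=1+s/(4+s)$. Choose $L$ with $q^{-L}\le\eta^4$, and then
$M$ with $sM/4\ge\max(J,(2L/\eta)^4)$.

The sets are constructed in the order $S_L,S_{L-1},\dots,S_0$. At the stage
$l\ge1$ let $W=B\cup S_{l+1}\cup\dots\cup S_L$. From the previous stage we have a
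finite set $I_l$ disjoint from $W$; initially $I_L=\emptyset$. Put
$S_l=I_l\cup D_l$, where $D_l\subset D\setminus(W\cup I_l)$ is a finite set with
$|D_l|_\alpha$ so large that
\[
|S_l|_\alpha\ge M,\qquad
s|D_l|_\alpha-|I_l|_\alpha-|W|_\alpha>\frac s2|S_l|_\alpha .
\]
We have $\alpha(W,S_l)\le|W|_\alpha$ and, with the value $+\infty$ allowed,
\[
\alpha(S_l^c,S_l)-\alpha(S_l,S_l^c)=\sum_{i\in S_l}(\check\alpha_i-\alpha_i)
\ge s|D_l|_\alpha-|I_l|_\alpha .
\]
Hence there is a finite set $I_{l-1}$, disjoint from $W\cup S_l$, such that
\[
\alpha(I_{l-1},S_l)\ge\alpha(S_l,S_l^c)+\frac s2|S_l|_\alpha=:b_l .
\]
After the stage $l=1$ put $S_0=B\cup I_0$.

Since $I_{l-1}\subset S_{l-1}$, we have $b_l\le\alpha(S_{l-1},S_l)$. Let
$a_l=\alpha(S_l,S_l^c)+\frac s4|S_l|_\alpha$. The choice of $M$ gives
$a_l\ge\alpha(S_l,S_l^c)+J$ and the first inequality in (\ref{lad}). Further,
$a_l\le(1+s/4)|S_l|_\alpha$, so $b_l=a_l+\frac s4|S_l|_\alpha\ge qa_l$. This
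gives the second inequality in (\ref{lad}), and lemma \ref{ladder} applies.
\end{proof}

\section{Proofs of theorems \ref{tree} and \ref{light}}

\begin{proof}[Proof of theorem \ref{tree}]
Let $T_r=\{2^r,\dots,2^{r+1}-1\}$. For $i\in T_r$,
\[
\alpha_i=6-\delta_r+2^{1-i}\in[5,7],\qquad\check\alpha_i-\alpha_i=\delta_r .
\]
So assumption \ref{A} holds with $F=\{0\}$ and $\varepsilon=1/7$. Let $d(s)$ be
the number of $r$ with $\delta_r>s$. Then $m(s)\le7\cdot2^{d(s)}$ and
$\int_0^1d(s)\,ds=\sum_r\delta_r$. If this sum is finite, then (\ref{test}) holds
and the exceptional set is empty by theorem \ref{main}(a).

Let $\sum_r\delta_r=\infty$, and let $B,\eta,J$ be given. For $k$ with
$2^k>\max B$ and for $L\ge1$, put $S_0=B\cup T_{k+L}$ and $S_l=T_{k+L-l}$,
$1\le l\le L$. With $r=k+L-l$, the numbers
\[
a_l=(6-\delta_r)2^r+2+J,\qquad b_l=6\cdot2^r
\]
are admissible in lemma \ref{ladder}. If $k$ is large, the first inequality in
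(\ref{lad}) holds for all $L$. Since
$a_l/b_l\le\exp(-\delta_r/6+(J+2)2^{-r})$, the second one holds for large $L$.
Thus the estimator collapses generically. In particular, (\ref{test}) fails, by
theorem \ref{main}(a).
\end{proof}

\begin{proof}[Proof of theorem \ref{light}]
The chain will visit many states only once. The posterior rows of these states
keep a fixed share of the prior, which sends too much mass into long loops.

We may assume $g(t)\ge t$. Put $b=\sum_j\beta_j$, and split $\X\setminus\{0\}$
into three infinite sets $\{j_1,j_2,\dots\}$, $V$ and $W$. Choose integers
$L_k\ge2$ with $\beta_{j_k}L_k\ge4^k$. Let $\mathcal C_k$ be a list of $L_k$
states, namely $j_k$ followed by $L_k-1$ states of $V$, the lists being disjoint
and exhausting $V$. Split $W$ into finite sets $\mathcal B_k$, $k\ge1$, whose
sizes will be chosen below.

From $0$ the chain moves to $j_k$ with probability $2^{-k-2}/g(L_k+1)$; it then
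runs through $\mathcal C_k$ and returns to $0$. With probability $2^{-k-2}$ it
moves to a uniformly chosen state of $\mathcal B_k$ and then returns to $0$ at
once. With the remaining probability, which is at least $1/2$, it stays at $0$.
This defines $\theta\in\Theta$ with $\E^\theta g(\tau_0)\le g(1)+g(2)+1$.

The chain obtained by merging each $\mathcal B_k$ into one state does not depend
on the sizes of these sets, and neither does $p=\pi^\theta(0)$. By the strong law
for this chain, there is an increasing sequence $n_k\ge L_k$ with the following
property. With probability at least $1-2^{-k}$, by every time $n\ge n_k$ the
chain has completed at least $kL_k$ excursions through $\mathcal C_k$ and at
least $p2^{-k-3}n$ excursions through $\mathcal B_k$. Now let $\mathcal B_k$ have
$2^kn_{k+1}^2$ elements. Then with probability at least $1-2^{-k}$ none of them
is visited twice by the time $n_{k+1}$. By the Borel--Cantelli lemma, a.s.\ both
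events occur for all large $k$.

Fix such a trajectory and let $n_k\le n<n_{k+1}$. The set
$H=\{v\in\mathcal B_k:N_{0v}=N_v=1\}$ has at least $p2^{-k-3}n$ elements. Put
$Y=\sum_{v\in H}\gamma_{0v}Q_{vj_k}$, and let $R$ be the product of the $L_k-1$
entries of $Q$ along $\mathcal C_k$. Every state of $\mathcal C_k$ has invariant
mass at least $\pi^Q(0)YR/\gamma_0$, so
\begin{equation}\label{zero}
\pi^Q(0)\le\frac{\gamma_0}{L_kYR}.
\end{equation}
Under the posterior, $\gamma_0\le2n$ with probability tending to one, and
$\E_{\alpha+N}(1-R)\le L_k\cdot b/(kL_k)\to0$. The terms of $Y$ are independent.
Each has mean at least $\beta_{j_k}/(1+b)$, and second moment at most $2+b$ times
its mean. So the variance of $Y$ is at most $(2+b)\E_{\alpha+N}Y$, while
\[
\E_{\alpha+N}Y\ge\frac{p2^{-k-3}n\beta_{j_k}}{1+b}\ge\frac{p2^{k-3}}{1+b}
\to\infty .
\]
Hence, with posterior probability tending to one, $R\ge1/2$ and $Y$ is at least
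half of its mean. Then (\ref{zero}) gives
\[
\pi^Q(0)\le\frac{8(1+b)}{p2^{-k-3}\beta_{j_k}L_k}\le\frac{64(1+b)}{p\,2^k}\to0 .
\]
Finally, let $i\in\X$, and take a path from $i$ to $0$ of positive probability
under $\theta$. The product of the entries of $Q$ along it has a positive limit
in posterior probability, and $\pi^Q(0)$ is at least $\pi^Q(i)$ times this
product. So $\pi^Q(i)\to0$ in posterior probability, and $\hat\pi_n(i)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} I. Antoniano-Villalobos, S.G. Walker, Bayesian consistency for
Markov models, \emph{Sankhy\=a A} 77 (2015), 106--125.

\bibitem{BT} S. Bouzebda, S. Trevezas, Transition counts, stationary responses
and the bootstrap for countable Markov chains, arXiv:2612.42987.

\bibitem{CW} M. Chae, S.G. Walker, Bayesian consistency for a nonparametric
stationary Markov model, \emph{Bernoulli} 25 (2019), 877--901.

\bibitem{Doob} J.L. Doob, Application of the theory of martingales, in:
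\emph{Le Calcul des Probabilit\'es et ses Applications}, CNRS, Paris, 1949,
23--27.

\bibitem{DOR} R. Douc, J. Olsson, F. Roueff, Posterior consistency for partially
observed Markov models, \emph{Stochastic Process. Appl.} 130 (2020), 733--759.

\bibitem{Ferguson} T.S. Ferguson, A Bayesian analysis of some nonparametric
problems, \emph{Ann. Statist.} 1 (1973), 209--230.

\bibitem{FP} S. Fortini, S. Petrone, Hierarchical reinforced urn processes,
\emph{Statist. Probab. Lett.} 82 (2012), 1521--1529.

\bibitem{F63} D.A. Freedman, On the asymptotic behavior of Bayes' estimates in
the discrete case, \emph{Ann. Math. Statist.} 34 (1963), 1386--1403.

\bibitem{F65} D.A. Freedman, On the asymptotic behavior of Bayes estimates in the
discrete case II, \emph{Ann. Math. Statist.} 36 (1965), 454--456.

\bibitem{GT} S. Ghosal, Y. Tang, Bayesian consistency for Markov processes,
\emph{Sankhy\=a} 68 (2006), 227--239.

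\bibitem{Kh} R.Z. Khasminskii, On positive solutions of the equation
$\mathfrak Au+Vu=0$, \emph{Theory Probab. Appl.} 4 (1959), 309--318.

\bibitem{MT} S.P. Meyn, R.L. Tweedie, \emph{Markov Chains and Stochastic
Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{NV} A.I. Nurieva, A.Yu. Veretennikov, On consistency of Bayesian
parameter estimations for a class of ergodic Markov models, arXiv:2204.13179.

\bibitem{vR} F.M. von Rohrscheidt, Bayesian inference for stationary data on
finite state spaces, arXiv:1710.01552.

\bibitem{Sabot} C. Sabot, Random walks in random Dirichlet environment are
transient in dimension $d\ge3$, \emph{Probab. Theory Related Fields} 151 (2011),
297--317.

\bibitem{ST11} C. Sabot, L. Tournier, Reversed Dirichlet environment and
directional transience of random walks in Dirichlet environment,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47 (2011), 1--8.

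\bibitem{ST17} C. Sabot, L. Tournier, Random walks in Dirichlet environment: an
overview, \emph{Ann. Fac. Sci. Toulouse Math.} 26 (2017), 463--509. Numbering as
in arXiv:1601.08219.

\bibitem{SR} A. Saha, S. Roy, Estimation of an infinite dimensional transition
probability matrix using a generalized hierarchical stick-breaking process,
arXiv:2507.07433.

\end{thebibliography}

\end{document}
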